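# BOUNDED PAYOFF SHOCKS SINGLE OUT THE REPLICATOR DYNAMICS AMONG MONOTONE IMITATION DYNAMICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Every monotone imitation dynamics eliminates the pure strategies that are strictly dominated by another pure strategy. We determine which of these dynamics keep this property when payoffs are noisy. We consider locally Lipschitz protocols that are defined for any number of strategies and ignore unused ones. The shocks are bounded, centered, stationary, mixing, and i.i.d. across strategies.

For each such noise, we characterize the protocols that eliminate dominated strategies in all population games. Unless the noise takes its values in a lattice, they are exactly those that generate the replicator dynamics at constant speed. Whenever elimination fails, there is an open set of games in which, almost surely and from every interior state, a dominated strategy survives while the strategy dominating it dies out exponentially fast.

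For weak noise and any non-replicator protocol, the margin of domination can be proportional to the noise amplitude, which is the largest possible order. If the protocol is also smooth and depends only on the distribution of payoffs, as the Fermi rule does, dominated strategies can take over all but an arbitrarily small share of the population. The games we construct have many strategies and nonlinear payoffs.

## 1 INTRODUCTION

Evolutionary game theory asks whether agents who follow simple rules end up behaving rationally. The most basic test is whether a pure strategy disappears when another one always pays more. Imitation passes this test in great generality: it is enough that better-paid strategies grow faster (Nachbar, 1990).

Payoffs, however, fluctuate. Cauvin (2023) asked whether rational behavior withstands random perturbations, and studied general monotone imitation protocols from this angle. White noise cannot be inserted in a nonlinear imitation rate, so that thesis perturbs the rates in place of the payoffs, and derives sufficient conditions for extinction. This leaves open the question that motivated the model:

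> *Which imitation protocols remain rational when the payoffs themselves are noisy?*

We answer it for bounded, stationary and mixing shocks, which can be fed into any protocol. The shocks favor nobody: they are centered and i.i.d. across strategies, and their law is fixed in advance. The protocols are monotone, locally Lipschitz, defined for every finite set of strategies, and unaffected by strategies that nobody plays. Under these assumptions we prove three results.

1. **Classification (Theorem 4.1.2).** For any single non-lattice noise, only the constant-speed replicator dynamics eliminates dominated strategies in all games. Under every other protocol, there are games in which the dominated strategy almost surely survives and the dominating one dies out. Lattice noise is also classified exactly.

2. **Size of the failure (Theorem 4.2.1).** Under any non-replicator protocol, noise of small amplitude $\sigma$ can reverse a domination margin of order $\sigma$. Up to a constant factor, the only safe margins are those that the shocks can never bridge.

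3. **Takeover (Theorem 4.2.2).** Under smooth non-replicator protocols that depend only on the distribution of payoffs, weak noise can hand almost the whole population to dominated strategies.

The mechanism is the following. Consider two strategies whose payoffs differ by a small constant. Under the replicator dynamics, their log-ratio integrates the difference of their shocks, which averages out. Under any other protocol, the weight given to this difference depends on circumstances, such as the payoff level or the state of the rest of the population. If these circumstances are correlated with the shocks, one of the two strategies gains a systematic advantage.

The difficulty is that a game is a fixed function of the population state, with no access to the shocks. We show that auxiliary strategies allow a game to measure the shocks of every strategy that is not too rare, and to use further shocks as a random number generator. The resulting games are large and nonlinear. We make no claim about a prescribed number of strategies or about two-player matrix games.

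### 1.1 RELATED WORKS

Without noise, elimination of dominated strategies is due to Akin (1980) for the replicator dynamics and to Nachbar (1990) for monotone dynamics. Linearity in payoffs matters once *mixed* strategies are compared (Samuelson and Zhang, 1992; Hofbauer and Weibull, 1996; Viossat, 2011), but changes of speed are harmless in that theory. Here we compare only pure strategies, and even a change of speed destroys robustness.

Hofbauer and Sandholm (2011) proved that dominated strategies can survive under innovative dynamics, and Mertikopoulos and Viossat (2022) did so for classes of non-monotone imitation dynamics. We borrow from them the device of a slightly handicapped twin. Their results do not apply to monotone dynamics.

For the replicator dynamics with white noise, the outcome depends on the Itô correction. Dominated strategies vanish under a smallness condition in the models of aggregate shocks (Fudenberg and Harris, 1992; Imhof, 2005; Hofbauer and Imhof, 2009) and of noisy imitation (Mertikopoulos and Viossat, 2016; Cauvin, 2023). They vanish at every noise level under exponential and regularized learning (Mertikopoulos and Moustakas, 2010; Bravo and Mertikopoulos, 2017). The easy direction of our classification is essentially the argument of these last two papers. Our contribution is the converse.

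Schlag (1998) characterized proportional imitation by requiring expected payoffs to improve in every multi-armed bandit. That requirement ranges over all payoff distributions, which may differ between arms. We fix one noise, with the same law for all strategies, and vary only the game.

The correlation effect described above is known in ecology as the storage effect (Chesson and Warner, 1981; Chesson, 1994). Chesson and Huntly (1997) stressed its absence from linear additive models. Stollmeier and Nagler (2018) give other examples in which payoff fluctuations alter selection. Finally, our construction adapts two classical ideas of control theory: realizing a lottery over controls by fast switching (Warga, 1972), and reading a disturbance from a high-gain feedback (Utkin, 1992).

### 1.2 OUTLINE

Section 2 collects three lemmas on stationary noise, and Section 3 sets up the model. The main results are stated in Section 4. Their proofs are postponed to Section 5, which builds games that read the noise, and Section 6, which uses these games to reverse dominance. Section 7 lists open questions.

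### 1.3 NOTATION AND TERMINOLOGY

We write $\Delta(\mathcal A)$ for the simplex over a finite set $\mathcal A$, and $[t]_a^b$ for the projection of $t\in[-\infty,\infty]$ onto $[a,b]$. We set $\operatorname{sat}(t)=[t]_{-1}^1$ and $\mathbb T=\mathbb R/\mathbb Z$. Statements about time derivatives hold almost everywhere.

Long-run averages are measured by the seminorm
$$\mathsf M[f]=\limsup_{T\to\infty}\Big|\frac1T\int_0^Tf(t)\,dt\Big|,$$
which ignores any initial time interval. Note that $\mathsf M[\dot f]=0$ if $f$ is bounded and Lipschitz.

## 2 AVERAGING ALONG STATIONARY NOISE

### 2.1 STATIONARY SHOCKS

**Definition 2.1.1.** A *noise* is a real stationary process $(\xi(t))_{t\in\mathbb R}$ with càdlàg paths, mixing in the sense of ergodic theory, such that $|\xi|\le B$ for some constant $B$, $\mathbb E\xi=0$ and $\operatorname{Var}\xi>0$. We denote by $\Xi$ the support of the law of $\xi(0)$. The noise is *lattice* if $\Xi$ is contained in an arithmetic progression.

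Examples are a centered nonconstant function of a stationary irreducible finite Markov chain, and the hyperbolic tangent of a centered stationary Ornstein–Uhlenbeck process.

Each strategy $\gamma$ receives an independent copy $\xi_\gamma$. When no confusion can arise, $\xi$ also denotes a finite vector of such copies. This vector is mixing, so the ergodic theorem applies to it.

We call a time $t$ *$(h,\delta)$-quiet* if $|\xi_\gamma(s)-\xi_\gamma(t)|\le\delta$ for all $s\in[t-h,t]$ and all $\gamma$ under consideration. A stationary càdlàg process is almost surely continuous at any given time. Hence, for fixed $\delta>0$, the almost sure density of non-quiet times tends to $0$ with $h$.

### 2.2 AVERAGING & TRACKING

Let $Y(t)$ be a bounded measurable function of finitely many current shocks, and let $h>0$. Almost surely, every bounded Lipschitz function $f$ satisfies
$$\mathsf M[fY]\le\|f\|_\infty\,\mathbb E\Big|\frac1h\int_0^hY\Big|+h\,\|Y\|_\infty\,\mathsf M[|\dot f|].\tag{2.2.1}$$
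To see this, replace $f(t)Y(t)$ by its average over $[t,t+h]$, which changes its integral by a bounded amount. Then replace $f$ by $f(t)$ on this window and apply the ergodic theorem. The bound is pathwise, so $f$ may depend on the noise in any way.

In the next two lemmas, $\mathcal K$ is a compact subset of a Euclidean space, $\mathcal C$ is a finite set, and $\xi=(\xi_\gamma)_{\gamma\in\mathcal C}$.

**Lemma 2.2.1** (Slow variables)**.** *Let $g$ be continuous on $\mathcal K\times[-B,B]^{\mathcal C}$, let $\bar g(y)=\mathbb E\,g(y,\xi(0))$, and let $\eta>0$. There is $c_*>0$ such that, almost surely, every Lipschitz path $y(t)\in\mathcal K$ with $\mathsf M[|\dot y|]\le c_*$ satisfies $\mathsf M[g(y,\xi)-\bar g(y)]\le\eta$.*

*Proof.* By the Stone–Weierstrass theorem, it suffices to treat a product $g_1(y)g_2(\xi)$ of polynomials. Apply (2.2.1) with $f=g_1(y)$ and $Y=g_2(\xi)-\mathbb E g_2(\xi)$. The first term is small for large $h$, by the mean ergodic theorem. The second is then small for small $c_*$. ∎

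The next lemma turns many independent shocks into a phase that is uniformly distributed even on short time scales.

**Lemma 2.2.2** (Random phase)**.** *Let $g$ be a continuous vector-valued function on $\mathcal K\times[-B,B]^{\mathcal C}\times\mathbb T$, and let $C,\eta>0$. There are $\omega>0$ and $N\in\mathbb N$ with the following property. Let*
$$\Theta(t)=\omega\sum_{l=1}^N\big(\xi_{l'}(t)-\xi_{l''}(t)\big)\pmod 1$$
*be formed from $2N$ further independent copies of the noise. Then, almost surely, every $C$-Lipschitz path $y(t)\in\mathcal K$ satisfies*
$$\mathsf M\Big[g(y,\xi,\Theta)-\int_{\mathbb T}g(y,\xi,\theta)\,d\theta\Big]\le\eta .$$

*Proof.* By the Stone–Weierstrass theorem, it suffices to treat finitely many terms $g_1(y)g_2(\xi)e^{2\pi\mathrm ik\theta}$ with $g_1,g_2$ polynomials and $k\ne0$. Apply (2.2.1) with $Y=g_2(\xi)e^{2\pi\mathrm ik\Theta}$. Fix $h$ so small that the second term is as small as required. Fix $\omega$ with $4B|k|\omega<1$ for all $k$ involved. By independence,
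$$\mathbb E\Big|\frac1h\int_0^hY\Big|^2\le\frac{\|g_2\|_\infty^2}{h^2}\int_0^h\!\!\int_0^h\big|\mathbb E\,e^{2\pi\mathrm ik\omega(\xi(s)-\xi(s'))}\big|^{2N}\,ds\,ds',$$
where $\xi$ on the right is a single copy.

By the choice of $\omega$, the modulus on the right equals $1$ only if $\xi(s)-\xi(s')$ is almost surely constant, hence zero. For $s\neq s'$, this would give $\xi(n(s-s'))=\xi(0)$ for all integers $n$, contradicting mixing. The right-hand side therefore tends to $0$ as $N\to\infty$. ∎

**Lemma 2.2.3** (Tracking)**.** *Let $R$ be absolutely continuous on $[t-h,t]$, let $R^*\in\mathbb R$ and $K,\delta>0$, and let $e\ge0$ be integrable. Suppose that $|R(t-h)-R^*|\le Kh$, and that $\operatorname{sgn}(R-R^*)\dot R\le-K+e$ wherever $|R-R^*|>\delta$. Then $|R(t)-R^*|\le\delta+\int_{t-h}^te$.*

*Proof.* Let $W=(|R-R^*|-\delta)_+$. If $W$ vanishes somewhere, integrate $\dot W\le e$ from its last zero. Otherwise, integrate $\dot W\le-K+e$ over the whole interval. ∎

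## 3 IMITATION DYNAMICS

### 3.1 POPULATION GAMES

Strategies are labeled by the elements of a fixed countably infinite set. A *game* is a finite set $\mathcal A$ of strategies together with a Lipschitz payoff field $v\colon\Delta(\mathcal A)\to\mathbb R^{\mathcal A}$. Games on the same set are compared in the uniform norm. We say that $\alpha\in\mathcal A$ is *dominated* by $\beta\in\mathcal A$ if $v_\alpha(x)<v_\beta(x)$ for all $x\in\Delta(\mathcal A)$.

### 3.2 THE DETERMINISTIC MODEL

An imitation protocol gives, for every finite $\mathcal A$, locally Lipschitz conditional imitation rates $r_{\alpha\beta}(u,x)\ge0$. They depend on the current payoffs $u\in\mathbb R^{\mathcal A}$ and the state $x\in\Delta(\mathcal A)$. The per capita growth rate of $\alpha$ is
$$L_\alpha(u,x)=\sum\nolimits_\beta x_\beta\,[r_{\beta\alpha}(u,x)-r_{\alpha\beta}(u,x)],$$
so that $\sum_\alpha x_\alpha L_\alpha=0$.

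**Assumption 3.2.1.** Throughout the paper, protocols satisfy two conditions.

- **(M)** *Monotonicity:* $u_\alpha<u_\beta$ if and only if $L_\alpha(u,x)<L_\beta(u,x)$.
- **(U)** *Unused strategies are not observed:* if $\mathcal A\subset\mathcal A'$, $x\in\Delta(\mathcal A)$ and $u\in\mathbb R^{\mathcal A'}$, then $L_\alpha(u,x)=L_\alpha(u|_{\mathcal A},x)$ for all $\alpha\in\mathcal A$.

Condition (M) follows from the monotonicity condition on rates used by Sandholm (2010) and Cauvin (2023). It implies that equal payoffs give equal growth rates. By compactness, for a fixed $\mathcal A$, a fixed bounded range of payoffs and any $\delta>0$, there is $\kappa(\delta)>0$ such that
$$u_\beta-u_\alpha\ge\delta\quad\Longrightarrow\quad L_\beta(u,x)-L_\alpha(u,x)\ge\kappa(\delta).\tag{3.2.1}$$

Define the *invasion function* $\ell(w;u,x)$ as the growth rate of an additional, unused strategy with payoff $w$.

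**Lemma 3.2.2.** *The function $\ell$ does not depend on the label of the additional strategy, and is unchanged when unused strategies are added to $(u,x)$. It is locally Lipschitz and strictly increasing in $w$, and $L_\alpha(u,x)=\ell(u_\alpha;u,x)$ for all $\alpha$.*

*Proof.* Add two unused strategies with the same payoff. Their growth rates agree by (M), and neither affects the other by (U). This gives independence of the label. The last identity follows in the same way, by adding an unused strategy with payoff $u_\alpha$. The other claims are immediate. ∎

We distinguish the following classes of protocols.

- A protocol is a *replicator protocol* if $L_\alpha(u,x)=c\,(u_\alpha-\langle u,x\rangle)$ for a constant $c>0$.
- It is *payoff-based* if $\ell(w;u,x)$ depends only on $w$ and the payoff distribution $\sum_\gamma x_\gamma\delta_{u_\gamma}$.
- It is *smooth* if $\partial_w\ell$ exists and is continuous in $(w,u,x)$.
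- It is *pairwise* if $r_{\alpha\beta}=r(u_\alpha,u_\beta)$ for a single function $r$. Then $\ell(w;u,x)=\sum_\gamma x_\gamma\,G(w,u_\gamma)$ with $G(w,w')=r(w',w)-r(w,w')$, so the protocol is payoff-based.

**Example 3.2.3.** Proportional imitation, $r_{\alpha\beta}=(u_\beta-u_\alpha)_+$, is a replicator protocol. The Fermi rule $r_{\alpha\beta}=(1+e^{u_\alpha-u_\beta})^{-1}$ is pairwise and smooth, with $G(w,w')=\tanh\frac{w-w'}2$. The rates $(1+\sum_\gamma x_\gamma^2)(u_\beta-u_\alpha)_+$ generate the replicator orbits at a variable speed. They do not form a replicator protocol in our sense. ♦

### 3.3 PAYOFF SHOCKS

When agents react to the perturbed payoffs $v_\gamma(x)+\xi_\gamma(t)$, the population follows
$$\dot X_\alpha=X_\alpha\,L_\alpha\big(v(X)+\xi(t),X\big).\tag{NID}$$
For each noise path, this is an ordinary differential equation with bounded growth rates and a right-hand side that is Lipschitz in $X$. It has unique global solutions, and the relative interior of the simplex is invariant. Solutions starting there are called *interior orbits*.

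## 4 EXTINCTION OF DOMINATED STRATEGIES

### 4.1 ROBUST PROTOCOLS

**Definition 4.1.1.** Fix a protocol and a noise $\xi$.

1. The protocol is *robust to $\xi$* if, in every game and from every interior initial state, each dominated strategy $\alpha$ satisfies $X_\alpha(t)\to0$ almost surely.

2. The noise *reverses the margin $\varepsilon>0$* if there is a game with two strategies such that $v_\beta=v_\alpha+\varepsilon$ and the following holds. In this game and in all games close enough to it, almost surely, every interior orbit of (NID) satisfies
$$\liminf_{t\to\infty}X_\alpha(t)>0\qquad\text{and}\qquad\limsup_{t\to\infty}\frac1t\log X_\beta(t)<0.\tag{Rev}$$

For a set $E\subseteq\mathbb R$, we say that the protocol is *linear on $E$* if there is a constant $c>0$ such that, for all $\mathcal A$, $w$, $u$ and $x$,
$$\ell(w+b;u,x)-\ell(w+b';u,x)=c\,(b-b')\qquad\text{for all }b,b'\in E.\tag{4.1.1}$$

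**Theorem 4.1.2.** *For any protocol satisfying Assumption 3.2.1 and any noise $\xi$ as in Definition 2.1.1, the following are equivalent:*

*a) the protocol is robust to $\xi$;*

*b) $\xi$ reverses no margin $\varepsilon>0$;*

*c) the protocol is linear on $\Xi$.*

*If $\xi$ is not lattice, these conditions hold if and only if the protocol is a replicator protocol.*

*Remark* 4.1.3. The lattice exception is real. Let $f(w)=w+\frac{a}{4\pi}\sin\frac{2\pi w}{a}$. The rates $(f(u_\beta)-f(u_\alpha))_+$ are robust to every noise with values in a translate of $a\mathbb Z$.

*Remark* 4.1.4. Reversal occurs on an open set of games, so it occurs for some polynomial payoff field. After homogenization, such a field is the expected payoff under random matching in a finite symmetric game with sufficiently many players.

The surviving strategy in Theorem 4.1.2 may be rare. The failure can nevertheless affect the whole population.

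**Corollary 4.1.5.** *Suppose that the protocol is not linear on $\Xi$, and let $\eta>0$. There is a game in which two rounds of elimination of dominated strategies leave a single strategy $\beta$, and such that:*

1. *without noise, $X_\beta(t)\to1$ from every interior state;*
2. *with the noise $\xi$ and an independent, uniformly distributed initial state, $X_\beta(t)\to0$ with probability at least $1-\eta$.*

*Proof.* Take a game $v$ with $v_\beta=v_\alpha+\varepsilon$ in which (Rev) holds. Then $\inf_tX_\alpha(t)>0$ almost surely, so there is $a>0$ with $\mathbb P(\inf_tX_\alpha\ge a)\ge1-\eta$. Subtract $(2\|v\|_\infty+1)(1-x_\alpha/a)_+$ from the payoff of every strategy other than $\alpha$ and $\beta$. Orbits that stay in $\{x_\alpha\ge a\}$ are unchanged, which gives the second claim.

In the new game, $\beta$ still dominates $\alpha$, and it pays strictly more than every other strategy near the face $\{x_\alpha=0\}$. Applying (3.2.1) first to $\alpha$ and then to the other strategies gives the first claim. ∎

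### 4.2 WEAK NOISE

We now replace $\xi$ by $\sigma\xi$ with $\sigma$ small. A margin larger than $2\sigma B$ is never reversed, because the perturbed payoffs remain ordered and (3.2.1) applies. For non-replicator protocols, this trivial bound has the right order.

**Theorem 4.2.1.** *Consider a protocol that satisfies Assumption 3.2.1 and is not a replicator protocol, and any noise $\xi$, lattice or not. There are $c,\sigma_0>0$ such that $\sigma\xi$ reverses the margin $c\sigma$ for every $\sigma\in(0,\sigma_0]$.*

**Theorem 4.2.2.** *Suppose in addition that the protocol is smooth and payoff-based, and let $\eta\in(0,1)$. There are $c,\sigma_0>0$ with the following property. For every $\sigma\in(0,\sigma_0]$, there is a game containing disjoint pairs $(\alpha_i,\beta_i)_{0\le i\le d}$ with $v_{\beta_i}=v_{\alpha_i}+c\sigma$ such that, under the noise $\sigma\xi$, almost surely every interior orbit satisfies* (Rev) *for each pair, and*
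$$\liminf_{t\to\infty}\sum\nolimits_iX_{\alpha_i}(t)\ge1-\eta.$$
*The same conclusions hold in all games close enough to this one. If the protocol is pairwise, one can even achieve $\liminf_{t\to\infty}X_{\alpha_0}(t)\ge1-\eta$.*

Thus, under the Fermi rule and arbitrarily weak noise, a single dominated strategy can end up with 99% of the population from every interior state.

## 5 GAMES THAT READ THE NOISE

Imagine a designer who observes some of the shocks and draws the payoffs from a lottery at each instant. This section shows that an ordinary game can imitate such a designer.

### 5.1 FEEDBACK SCHEMES

Let $\mathcal C$ be a finite set of strategies, called the *core*. It is split into *groups* $G_0,\dots,G_d$, each of which is either a singleton or a pair of *twins* $\{\alpha_i,\beta_i\}$. Fix a margin $\varepsilon\in(0,1]$, a scale $H\ge1$ and a Lipschitz function $\psi\colon[-B,B]\to[-1,1]$.

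For a population state $x$, let $\bar x\in\Delta(\mathcal C)$ be its normalized restriction to the core, and put
$$m_i=\sum_{\gamma\in G_i}x_\gamma,\qquad z_i=\log\frac{m_i}{m_0},\qquad\lambda_i=\Big[\frac1H\log\frac{x_{\alpha_i}}{x_{\beta_i}}\Big]_0^1,$$
where $\lambda_i$ is defined only for pairs. The *signal* of group $i$ is
$$S_i=\begin{cases}\xi_\gamma/B&\text{if }G_i=\{\gamma\},\\ \lambda_i\,\psi(\xi_{\alpha_i})-(1-\lambda_i)\,\psi(\xi_{\beta_i})&\text{if }G_i=\{\alpha_i,\beta_i\}.\end{cases}\tag{5.1.1}$$

The signal of a pair ignores a twin that is much rarer than the other, yet its correlation with their shocks does not depend on which twin is ahead. Indeed, if $\mathbb E\psi(\xi)=0$, then for every fixed $\lambda_i$ and every continuous $\phi$, independence gives
$$\mathbb E\big[S_i\,\big(\phi(\xi_{\alpha_i})-\phi(\xi_{\beta_i})\big)\big]=\mathbb E[\psi(\xi)\phi(\xi)].\tag{5.1.2}$$

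The designer chooses a vector $V\in\mathbb R^{d+1}$, with one payoff per group. A strategy $\gamma\in G_i$ then earns
$$u_\gamma(V,\xi)=V_i+\varepsilon\,\mathbb 1\{\gamma=\beta_i\}+\xi_\gamma .$$

**Definition 5.1.1.** A *scheme* consists of the above data, a box $Z=\prod_{i=1}^d[z_i^-,z_i^+]$, and a lottery
$$\mu(z,S)=\sum\nolimits_k\mu_k(z,S)\,\delta_{V^k(z,S)}$$
with finitely many atoms. The weights and atoms are Lipschitz on $Z\times[-1,1]^{d+1}$. Every atom $V$ of positive weight must satisfy
$$V_i-V_0\le-(2B+3)\ \text{ if }z_i=z_i^+,\qquad V_i-V_0\ge2B+3\ \text{ if }z_i=z_i^-.\tag{5.1.3}$$

Let $\mathcal V$ be the convex hull of all values of the atoms. Let $\mathcal K$ be the compact set of pairs $y=(\bar x,\lambda)$ with $z(\bar x)\in Z$ and all $\lambda_i\in[0,1]$.

**Proposition 5.1.2.** *Fix a scheme, a continuous vector-valued function $\Phi$ on $\mathcal K\times[-B,B]^{\mathcal C}\times\mathcal V$, and an accuracy $\eta\in(0,1)$. There are a game $v$ on a set $\mathcal A\supset\mathcal C$, with $v_{\beta_i}=v_{\alpha_i}+\varepsilon$ for each pair, and a number $\delta>0$ with the following property. Almost surely, for every game within $\delta$ of $v$ and every interior orbit, there is a path $V(t)\in\mathcal V$ such that:*

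**(R1)** *for all large $t$, we have $z\in Z$, the core has mass at least $1-\eta$, and*
$$\big|\dot X_\gamma/X_\gamma-L_\gamma(u(V,\xi),\bar X)\big|\le\eta\qquad\text{for all }\gamma\in\mathcal C;$$

**(R2)** $\ \mathsf M\Big[\Phi(y,\xi,V)-\displaystyle\int\Phi(y,\xi,\cdot)\,d\mu(z,S)\Big]\le\eta$.

By (R1), the mass of each group stays bounded away from zero. To obtain (Rev) for a pair, it is therefore enough to prove
$$\liminf_{t\to\infty}\frac1t\log\frac{X_{\alpha_i}(t)}{X_{\beta_i}(t)}>0.\tag{5.1.4}$$

### 5.2 PROOF OF PROPOSITION 5.1.2

*Step 1: replacing the lottery by a phase.* Cut $\mathbb T$ into consecutive arcs of lengths $\mu_k(z,S)$, and consider the step function equal to $V^k(z,S)$ on the $k$-th arc. Let $\widetilde V(z,S,\theta)$ be its average over $[\theta,\theta+\vartheta]$.

The map $\widetilde V$ is Lipschitz. Its values are convex combinations of atoms of positive weight, so they satisfy (5.1.3). It agrees with the step function outside a set of phases of measure at most $\vartheta$ times the number of atoms. Fix $\vartheta$ so small that $\int\Phi(y,\xi,\widetilde V)\,d\theta$ is uniformly within $\eta/3$ of $\int\Phi\,d\mu$.

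Along any orbit satisfying (R1), the path $y(t)$ is eventually Lipschitz, with a constant that depends only on the protocol and the scheme. Lemma 2.2.2 thus provides $\omega$ and $N$ such that, along these orbits,
$$\mathsf M\Big[\Phi\big(y,\xi,\widetilde V(z,S,\Theta)\big)-\int\Phi\,d\mu\Big]\le\frac{2\eta}3.$$
The function $\Phi$ is bounded and uniformly continuous. It remains to build a game in which (R1) holds and $\mathsf M[|V-\widetilde V(z,S,\Theta)|]$ is as small as we wish.

*Step 2: the game.* Attach to each core strategy $n$ new strategies, called its *probes*. Attach $2N$ further probes, labeled $l'$ and $l''$ for $1\le l\le N$, to one fixed core strategy. Their shocks define $\Theta$. Let $\mathcal A$ consist of the core and all probes. Put
$$Q=\max_i|z_i^\pm|+H+2,\qquad R_{\max}=2\max_{V\in\mathcal V}|V|_\infty+2B+3.$$
For $\gamma\in\mathcal A$, let $q_\gamma=\log(x_\gamma/m_0)$ and $\bar q_\gamma=[q_\gamma]_{-Q}^Q$. Given a gain $K\ge1$ and an offset $D\ge0$, the *reading* of a probe $j$ attached to $\gamma$ is
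$$R_j=\big[K(\bar q_\gamma-D-q_j)\big]_{-R_{\max}}^{R_{\max}}.$$
From the readings we form the estimates
$$\hat\xi_\gamma=\Big[\frac1n\sum\nolimits_jR_j\Big]_{-B}^B,\qquad\hat\Theta=\omega\sum_{l=1}^N(R_{l''}-R_{l'}),$$
where the first sum runs over the $n$ original probes of $\gamma$.

Define $\hat S$ by (5.1.1), with $\hat\xi$ in place of $\xi$ and $[(\bar q_{\alpha_i}-\bar q_{\beta_i})/H]_0^1$ in place of $\lambda_i$. Let $\hat z$ be the projection of $z$ onto $Z$, and set $\hat V=\widetilde V(\hat z,\hat S,\hat\Theta)$. The provisional payoffs are
$$v^\circ_\gamma=\hat V_i+\varepsilon\,\mathbb 1\{\gamma=\beta_i\}\quad(\gamma\in G_i),\qquad v^\circ_j=v_\gamma^\circ+R_j\quad(j\text{ attached to }\gamma).$$

All logarithms enter through truncations, so $v^\circ$ is Lipschitz wherever $m_0$ is bounded away from zero. To treat small $m_0$, let $v^\infty$ be the constant vector that pays $0$ on $G_0$ and $-(2B+3)$ elsewhere, plus $\varepsilon$ for each $\beta_i$. Set
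$$v=\chi_0(m_0)\,v^\circ+(1-\chi_0(m_0))\,v^\infty.$$
Here $\chi_0$ is Lipschitz with values in $[0,1]$, vanishes near $0$, and equals $1$ for $m_0\ge(1+|\mathcal A|e^{Q+R_{\max}})^{-1}$. Then $v$ is a game with $v_{\beta_i}=v_{\alpha_i}+\varepsilon$. Its payoffs are bounded independently of $K$ and $D$.

*Step 3: confinement.* Let $\delta\le1/2$. Consider an interior orbit of a game within $\delta$ of $v$, and let $u(t)$ be the payoffs actually received, shocks included.

If $z_i\ge z_i^+$, every member of $G_i$ earns at least $1$ less than every member of $G_0$. This follows from (5.1.3) and the definition of $v^\infty$. The same holds for a probe with $q_j\ge Q+R_{\max}$, because then $R_j=-R_{\max}$. By (3.2.1), we eventually have $z_i\le z_i^+$ and $q_j\le Q+R_{\max}$ for all $i$ and $j$. From then on $\chi_0=1$. The second half of (5.1.3) now shows that $z$ enters $Z$ and stays there.

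If $K(\bar q_\gamma-D-q_j)\ge R_{\max}$, the probe $j$ earns at least $1$ more than every core strategy. The derivative of $\bar q_\gamma-q_j$ is either $L_\gamma-L_j$ or $\dot m_0/m_0-L_j$, so it is then at most $-\kappa(1)$. The opposite case is symmetric. Hence, for all large $t$,
$$R_j=K(\bar q_\gamma-D-q_j).\tag{5.2.1}$$

In particular, the probes have total mass at most $|\mathcal A|e^{Q+R_{\max}-D}$. By (U) and the continuity of $L$, property (R1) holds with $V(t)=\hat V(X(t))$, provided that $\delta$ is small and $D$ is large. How small and how large depends on $n$, but not on $K$.

*Step 4: accuracy of the readings.* Let $z\in Z$. The most frequent member of any group then has $q_\gamma\ge H+1-Q$, and all core strategies have $q_\gamma<Q$. Two consequences follow. First, $[(\bar q_{\alpha_i}-\bar q_{\beta_i})/H]_0^1=\lambda_i$. Second, every core strategy whose shock has a nonzero coefficient in (5.1.1) satisfies $q_\gamma\ge1-Q$. We call such a strategy *visible*.

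Take $h$ so small that no $q_\gamma$ can move by $1$ in time $h$. Let $t$ be a large time that is $(h,\delta)$-quiet for all of $\mathcal A$. Let $j$ be a probe attached to $\gamma$. Let $k$ be either another probe attached to $\gamma$, or $\gamma$ itself if $\gamma$ is visible at time $t$. In the latter case put $R_k=0$.

Set $R=R_j-R_k$ and $R^*=\xi_k(t)-\xi_j(t)$. On $[t-h,t]$, identity (5.2.1) and the definition of the payoffs give
$$\dot R=-K(L_j-L_k),\qquad|u_j-u_k-(R-R^*)|\le4\delta.$$
By (3.2.1), we have $\operatorname{sgn}(R-R^*)\dot R\le-K\kappa(\delta)$ wherever $|R-R^*|>5\delta$. If $K\kappa(\delta)h\ge2R_{\max}+2B$, Lemma 2.2.3 yields $|R(t)-R^*|\le5\delta$.

At large quiet times, and for visible $\gamma$, we therefore have
$$|\hat\Theta-\Theta|\le5N\omega\delta,\qquad|\hat\xi_\gamma-\xi_\gamma|\le5\delta+\Big|\frac1n\sum\nolimits_j\xi_j\Big|.$$
The last term has expectation at most $B/\sqrt n$. Since $\widetilde V$ and $\psi$ are Lipschitz, the ergodic theorem gives
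$$\mathsf M\big[|V-\widetilde V(z,S,\Theta)|\big]\le C\Big(n^{-1/2}+\delta+\mathbb P\big(0\text{ is not }(h,\delta)\text{-quiet}\big)\Big),$$
where $C$ depends only on the data fixed in Step 1.

To conclude, choose $n$ large, then $\delta$ small, then $h$ small, and finally $K$ and $D$ large. We have used only finitely many ergodic averages of the noise. The exceptional null set thus depends neither on the orbit nor on the perturbation of the game. ∎

## 6 PROOFS OF THE MAIN RESULTS

In each application of Proposition 5.1.2 below, $\Phi$ lists the finitely many functions whose time averages appear in the proof.

### 6.1 TWO WAYS OF BEING NONLINEAR

Let $\mathcal S$ be a finite set of strategies and $p$ an interior point of $\Delta(\mathcal S)$. A *control* is a pair $(w,u)\in\mathbb R\times\mathbb R^{\mathcal S}$. A finitely supported probability measure $\nu$ on controls is *balanced at $p$* if $\int L_i(u,p)\,d\nu$ is the same for all $i\in\mathcal S$. This condition does not involve $w$.

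**Lemma 6.1.1.** *Let $E\subseteq\mathbb R$ contain at least two points. If the protocol is not linear on $E$, one of the following holds.*

**(I)** *There are $\mathcal S$, an interior point $p$, and measures $\nu^\pm$ balanced at $p$ such that*
$$\phi(b)=\int\ell(w+b;u,p)\,d(\nu^+-\nu^-)\tag{6.1.1}$$
*is not constant on $E$.*

**(II)** *There are $\mathcal S$ and a positive, Lipschitz, nonconstant function $s$ on $\Delta(\mathcal S)$ such that, for all $w,u,x$,*
$$\ell(w+b;u,x)-\ell(w+b';u,x)=s(x)(b-b')\qquad\text{for all }b,b'\in E.\tag{6.1.2}$$

*Proof.* Suppose that (I) fails. Fix $\mathcal S$, an interior point $p$, and a positive difference $a$ of two points of $E$. Put
$$I(w,u)=\ell(w+a;u,p)-\ell(w;u,p)>0.$$
Translating $w$ preserves balance, so $\int I\,d\nu$ has the same value $I_0>0$ for all balanced $\nu$. We claim that $I\equiv I_0$.

Single out a strategy $0\in\mathcal S$, and let $F(u)=(L_i(u,p)-L_0(u,p))_{i\ne0}$. A measure is balanced exactly when $F$ has mean zero under it. By (M), $F(\pm ae_i)$ is a positive multiple of $\pm e_i$. Hence every control $(w,u)$ has positive weight in a balanced measure whose other atoms are of the form $(0,\pm ae_i)$. Changing $w$ in this atom preserves balance, so $I(w,u)=I(u)$ does not depend on $w$.

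For integers $k,k'\ge1$, put $I_+=I(kae_i)$ and $I_-=I(-k'ae_i)$. Then $F(kae_i)=kI_+e_i$ and $F(-k'ae_i)=-k'I_-e_i$. The measure on these two payoff vectors with weights proportional to $1/(kI_+)$ and $1/(k'I_-)$ is balanced. Therefore
$$\frac1k\Big(1-\frac{I_0}{I_+}\Big)+\frac1{k'}\Big(1-\frac{I_0}{I_-}\Big)=0.$$
The second term is at most $1/k'$. Letting $k'\to\infty$ shows that the first term is nonnegative. By symmetry so is the second, and thus both vanish. This gives $I(\pm ae_i)=I_0$. The balanced measure of the previous paragraph then gives $I(u)=I_0$ for every $u$, which proves the claim.

By continuity, $\ell(w+a;u,x)-\ell(w;u,x)=s(x)a$ on all of $\Delta(\mathcal S)$, for some positive Lipschitz function $s$. Since $s(x)=\lim_{w\to\infty}\ell(w;u,x)/w$, this function does not depend on $a$. Thus (6.1.2) holds for every $\mathcal S$. If $s$ were constant on each simplex, the constants would agree by Lemma 3.2.2, and the protocol would be linear on $E$. So (II) holds. ∎

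The schemes used in the two cases share the following features. Write $\mathcal S=\{0,\dots,d-1\}$ and take these strategies as singleton groups. Add one pair $G_d=\{\alpha,\beta\}$, and write $\lambda=\lambda_d$. We identify a control $(w,u)$ with the vector
$$V=(u_0-BS_0,\ \dots,\ u_{d-1}-BS_{d-1},\ w).$$
This cancels the shocks on $\mathcal S$: strategy $i\in\mathcal S$ earns exactly $u_i$. The twins earn $w$ and $w+\varepsilon$, plus their shocks.

Put $\zeta_d=3+z_d/H$, and let the last side of $Z$ be $\{|\zeta_d|\le2\}$. The twins then have a share at most $e^{-H}$ of the core. We apply Proposition 5.1.2 with accuracy $1/H$, and $o(1)$ refers to deterministic bounds that vanish as $H\to\infty$. The set $\mathcal V$ will be bounded independently of $H$. By (R1), both $\zeta_d$ and $\lambda$ then move at speed $O(1/H)$.

### 6.2 REVERSAL IN CASE (I)

**Proposition 6.2.1.** *Let $\nu^\pm$ be balanced at $p$, and define $\phi$ by (6.1.1). There is $c_1>0$, depending only on the protocol, $p$, $\nu^\pm$ and $B$, with the following property. Let $\xi$ be a noise bounded by $B$, and let $\psi\colon[-B,B]\to[-1,1]$ be Lipschitz with*
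$$\mathbb E\psi(\xi)=0\qquad\text{and}\qquad\Lambda=\mathbb E[\psi(\xi)\phi(\xi)]>0.$$
*Then $\xi$ reverses every margin $\varepsilon\le\min\{1,c_1\Lambda\}$.*

*Proof.* For $1\le i<d$, put $\zeta_i=H(z_i-\log(p_i/p_0))$. Let $Z=\{\max_{i\le d}|\zeta_i|\le2\}$, so that $\bar X=p+o(1)$ on $Z$. With $\Gamma=4B+3$, define the *regulator* $(w^{\mathrm r},u^{\mathrm r})$ and a cutoff $\chi$ by
$$u_0^{\mathrm r}=0,\qquad u_i^{\mathrm r}=-\Gamma\operatorname{sat}(\zeta_i),\qquad w^{\mathrm r}=-\Gamma\operatorname{sat}(\zeta_d),\qquad\chi=1-\max_{i\le d}(|\zeta_i|-1)_+.$$
The lottery is
$$\mu=(1-\tau\chi)\,\delta_{(w^{\mathrm r},u^{\mathrm r})}+\tau\chi\Big(\frac{1+S_d}2\,\nu^++\frac{1-S_d}2\,\nu^-\Big).$$
On the boundary of $Z$ only the regulator is used, so (5.1.3) holds.

To choose $\tau$, let $C$ bound $|\ell(\cdot\,;u,p)|$ and its Lipschitz constant over the range of payoffs that occur for any $\varepsilon\le1$. Let $\kappa>0$ be a lower bound for $|\ell(w;u,p)-\ell(0;u,p)|$ over $|w|\ge1$ and $|u|_\infty\le\Gamma$. Put $\tau=\min\{1/2,\kappa/(8C)\}$.

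By (R1), (R2) and Lemma 3.2.2, each growth rate in the time averages below can be replaced, at cost $o(1)$, by the $\mu$-mean of $\ell(\cdot\,;u,p)$ at the corresponding payoff.

*Step 1: the regulator is almost idle on $\mathcal S$.* The sum $\sum_{1\le i<d}\zeta_i\dot z_i$ is the derivative of a bounded function, so its long-run average vanishes. Since $\nu^\pm$ are balanced, its $\mu$-mean is $-(1-\tau\chi)\mathcal E$, where
$$\mathcal E=-\sum_{1\le i<d}\zeta_i\,\big[\ell(u^{\mathrm r}_i;u^{\mathrm r},p)-\ell(0;u^{\mathrm r},p)\big].$$
Hence $\mathsf M[\mathcal E]=o(1)$. As a function of $(\zeta_1,\dots,\zeta_{d-1})$, $\mathcal E$ is continuous, independent of $H$, and positive away from the origin. It follows that $\mathsf M[|\zeta_i|]=o(1)$ for $i<d$.

*Step 2: the cutoff is almost inactive.* Suppose that $|\zeta_d|\ge1$. Under the regulator, both twins then earn payoffs of sign $-\operatorname{sgn}\zeta_d$ and modulus at least $1$, while strategy $0$ earns $0$. The $\mu$-mean of $\operatorname{sgn}(\zeta_d)\dot z_d$ is thus at most $-\kappa/2+2C\tau\le-\kappa/4$.

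The product $(|\zeta_d|-1)_+\operatorname{sgn}(\zeta_d)\dot z_d$ is again the derivative of a bounded function. Hence $\mathsf M[(|\zeta_d|-1)_+]=o(1)$. Together with Step 1, this gives
$$\mathsf M\big[1-\chi+|u^{\mathrm r}|\big]=o(1).\tag{6.2.1}$$

*Step 3: the twins.* The $\mu$-mean of the derivative of $\log(X_\alpha/X_\beta)$ is
$$\int\big[\ell(w+\xi_\alpha;u,p)-\ell(w+\varepsilon+\xi_\beta;u,p)\big]\,d\mu.$$
Removing $\varepsilon$ costs at most $C\varepsilon$. By (6.2.1), replacing $\chi$ by $1$ and $u^{\mathrm r}$ by $0$ costs $o(1)$ on average. What remains is
$$g(\zeta_d,\lambda,\xi)=f(\zeta_d,\xi_\alpha)-f(\zeta_d,\xi_\beta)+\frac\tau2\,S_d\,\big(\phi(\xi_\alpha)-\phi(\xi_\beta)\big),$$
where
$$f(\zeta_d,b)=(1-\tau)\,\ell(w^{\mathrm r}+b;0,p)+\frac\tau2\int\ell(w+b;u,p)\,d(\nu^++\nu^-).$$

The function $g$ does not depend on $H$. For fixed $(\zeta_d,\lambda)$, its first two terms cancel in expectation, so its mean is $\tau\Lambda/2$ by (5.1.2). Since $(\zeta_d,\lambda)$ moves at speed $O(1/H)$, Lemma 2.2.1 gives
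$$\liminf_{t\to\infty}\frac1t\log\frac{X_\alpha}{X_\beta}\ge\frac{\tau\Lambda}2-C\varepsilon-o(1).$$
With $c_1=\tau/(4C)$ and $H$ large, this is (5.1.4). ∎

### 6.3 REVERSAL IN CASE (II)

Here the sensitivity to shocks depends only on the state, so the state itself must follow the signal. This is possible because (6.1.2) allows arbitrarily large growth rates.

**Proposition 6.3.1.** *If* (II) *holds with $E=\Xi$, then $\xi$ reverses some margin. If* (II) *holds with $E=\mathbb R$, there is $c>0$ such that $\sigma\xi$ reverses the margin $c\sigma$ for every $\sigma\in(0,1]$.*

*Proof.* We work with the noise $\sigma\xi$, taking $\sigma=1$ for the first claim. Let $\psi(b)=\operatorname{sat}(b/(\sigma B))$.

Regard $s$ as a locally Lipschitz function of $z'=(z_1,\dots,z_{d-1})$. It is nonconstant along some coordinate line. So there are a point $z^*$ and a signed coordinate vector $\mathbf e$ such that $t\mapsto s(z^*+t\mathbf e)$ has a derivative $s_1>0$ at $0$. Choose $\rho\in(0,1]$ such that
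$$|s(z^*+\rho t\mathbf e)-s(z^*)-\rho s_1t|\le\frac{\rho s_1\operatorname{Var}\xi}{4B^2}\qquad\text{for }|t|\le1.$$
Define the target $T=z^*+\rho S_d\mathbf e$. By (5.1.2), for every fixed $\lambda$,
$$\mathbb E\big[s(T)(\xi_\alpha-\xi_\beta)\big]\ge\frac{\rho s_1\operatorname{Var}\xi}{2B}=:3c_2.\tag{6.3.1}$$

Let the first $d-1$ sides of $Z$ be $\{|z_i-z_i^*|\le2\}$. Given $\delta'\in(0,1]$ and $\Gamma\ge4B+3$, let $\mu$ be the point mass at the control
$$u_0=0,\qquad u_i=-\Gamma\operatorname{sat}\big((z_i-T_i)/\delta'\big),\qquad w=-\Gamma\operatorname{sat}(\zeta_d).$$
It satisfies (5.1.3). By (R2), the distance from $V(t)$ to this control has average $o(1)$.

The set $E$ contains two points at distance at most $2B$. So (6.1.2) and monotonicity give $|\ell(\pm\Gamma;u,x)-\ell(0;u,x)|\ge(\Gamma-2B)\min s$. With (R1), we obtain an error term $e\ge0$ with $\mathsf M[e]=o(1)$ such that
$$\operatorname{sgn}(z_i-T_i)\,\dot z_i\le-(\Gamma-2B)\min s+e\qquad\text{whenever }|z_i-T_i|\ge\delta'.$$

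Choose $h$ so that the times that are not $(h,B\delta')$-quiet for $(\xi_\alpha,\xi_\beta)$ have density at most $\delta'$. Then choose $\Gamma$ with $(\Gamma-2B)h\min s\ge3$. For large $H$, the weight $\lambda$ moves by at most $\delta'$ in time $h$. At a quiet time $t$, the target therefore stays within $3\delta'$ of $T(t)$ on $[t-h,t]$. Lemma 2.2.3 gives $|z_i(t)-T_i(t)|\le4\delta'+\int_{t-h}^te$. Since $|z_i-T_i|\le3$ on $Z$, we get
$$\mathsf M[|z_i-T_i|]\le7\delta'+o(1).$$
We fix $\delta'$ at the outset so small that this implies $\mathsf M[2B|s(z')-s(T)|]\le c_2+o(1)$.

Finally, (R1) and (6.1.2) give
$$\frac d{dt}\log\frac{X_\alpha}{X_\beta}\ge\sigma\,s(z')(\xi_\alpha-\xi_\beta)-C\varepsilon-o(1),$$
where $C$ is a Lipschitz constant of $\ell$ in $w$ over the range of payoffs that occur. Replace $z'$ by $T$, apply Lemma 2.2.1 to the slow variable $\lambda$, and use (6.3.1). This yields
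$$\liminf_{t\to\infty}\frac1t\log\frac{X_\alpha}{X_\beta}\ge2\sigma c_2-C\varepsilon-o(1).$$
Thus (5.1.4) holds for $\varepsilon=\sigma\min\{1,c_2/C\}$ and large $H$. If $E=\mathbb R$, we can take $C=\max s$, which does not depend on $\sigma$. ∎

### 6.4 PROOFS OF THEOREM 4.1.2 AND THEOREM 4.2.1

*Proof of Theorem 4.1.2.* Clearly a) implies b).

Suppose that c) fails, and apply Lemma 6.1.1 with $E=\Xi$. In case (I), let $\psi$ be a small positive multiple of $\phi-\mathbb E\phi(\xi)$. Then $\Lambda$ is a positive multiple of $\operatorname{Var}\phi(\xi)>0$, and Proposition 6.2.1 applies. In case (II), Proposition 6.3.1 applies. In both cases b) fails, so b) implies c).

Now assume c), let $\alpha$ be dominated by $\beta$, and fix $b\in\Xi$. Almost surely, the shocks lie in $\Xi$ at almost all times. Writing $\ell(\cdot)$ for $\ell(\cdot\,;v(X)+\xi,X)$, we get from (4.1.1)
$$\frac d{dt}\log\frac{X_\alpha}{X_\beta}=c\,(\xi_\alpha-\xi_\beta)+\ell(v_\alpha(X)+b)-\ell(v_\beta(X)+b)\le c\,(\xi_\alpha-\xi_\beta)-\kappa$$
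for some $\kappa>0$, by compactness. By the ergodic theorem, $X_\alpha\to0$ exponentially fast. This proves a).

If $\xi$ is not lattice, the differences of points of $\Xi$ generate a dense subgroup of $\mathbb R$. By continuity, c) then gives $\ell(w;u,x)=cw+\ell(0;u,x)$. The identity $\sum_\gamma x_\gamma\ell(u_\gamma;u,x)=0$ forces $\ell(w;u,x)=c\,(w-\langle u,x\rangle)$. Conversely, a replicator protocol is linear on $\mathbb R$. ∎

*Proof of Theorem 4.2.1.* By the last paragraph, the protocol is not linear on $\mathbb R$. Apply Lemma 6.1.1 with $E=\mathbb R$. Case (II) is covered by Proposition 6.3.1.

In case (I), $\phi$ is locally Lipschitz and nonconstant, so it has a nonzero derivative somewhere. After translating $w$ in $\nu^\pm$ and possibly exchanging the two measures, we may assume that $\phi'(0)>0$. For $\sigma\le1$, apply Proposition 6.2.1 to $\sigma\xi$, with the same bound $B$ and with $\psi(b)=\operatorname{sat}(b/(\sigma B))$. The constant $c_1$ does not depend on $\sigma$, and
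$$\Lambda=\frac1B\,\mathbb E[\xi\,\phi(\sigma\xi)]=\frac{\phi'(0)\operatorname{Var}\xi}{B}\,\sigma+o(\sigma)\qquad\text{as }\sigma\to0.$$
The claim follows. ∎

### 6.5 PROOF OF THEOREM 4.2.2

This time every group is a pair of twins, and the pairs make up almost the whole population.

*Step 1: choice of the groups.* For group payoffs $V$ and group masses $p$, let $s_i(V,p)=\partial_w\ell(V_i;V,p)$. The protocol is payoff-based, so $s_i(0,p)$ is a constant $c_0$, independent of $i$ and $p$. We claim that there are $d\ge1$, an interior point $p^*\in\Delta(\{0,\dots,d\})$ and vectors $U^0,\dots,U^d$ such that
$$s_i(U^i,p^*)\ne c_0\qquad\text{for every }i.\tag{6.5.1}$$

Since the protocol is not a replicator protocol, $\partial_w\ell(w;u,x)\neq c_0$ at some point. Add an unused strategy with payoff $w$. By continuity, we may perturb the state to a rational interior one while keeping this inequality. Split the strategies into $d+1$ clones of equal mass. This gives (6.5.1) for one index, with $p^*$ uniform. Permuting the payoffs gives it for every index.

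For a pairwise protocol, we take instead $d=1$ and $p^*=(1-\eta/3,\eta/3)$. Here
$$s_i(V,p^*)=p_i^*\,\partial_1G(V_i,V_i)+p^*_{1-i}\,\partial_1G(V_i,V_{1-i}).$$
If this were identically $c_0$, then taking $V_0=V_1$ would give $\partial_1G(w,w)=c_0$, and hence $\partial_1G\equiv c_0$. As $G(w,w)=0$, the protocol would be a replicator protocol. So (6.5.1) holds in this case too.

*Step 2: the scheme.* We use the coordinates $z$ for group masses, with $z^*$ corresponding to $p^*$. Choose $\rho,c_3>0$ and signs $\varsigma_i$ such that
$$\varsigma_i\,(s_i(U^i,z)-c_0)\ge c_3\qquad\text{on }Z=z^*+[-2\rho,2\rho]^d.$$
In the pairwise case, take $\rho$ so small that $G_0$ holds at least $1-\eta/2$ of the core on $Z$.

Put $\zeta=(z-z^*)/\rho$ and $\chi=1-\max_i(|\zeta_i|-1)_+$. The regulator is $V^{\mathrm r}_0=0$ and $V_i^{\mathrm r}=-(2B+3)\operatorname{sat}(\zeta_i)$. The lottery is $\mu=(1-\chi)\delta_{V^{\mathrm r}}+\chi\mu'$, where
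$$\mu'=\delta_0+\tau\Big[A\,(\delta_{V^{\mathrm r}}-\delta_0)+\sum\nolimits_j(1+\varsigma_jS_j)(\delta_{U^j}-\delta_0)\Big].$$
For fixed $A>0$ and small $\tau>0$, this is a probability measure, and (5.1.3) holds. The set $\mathcal V$ depends on neither $A$ nor $\tau$.

Let $F_i(V,z)=\ell(V_i;V,z)-\ell(V_0;V,z)$, and let $C$ bound all $|F_i|$ and $s_i$ on $\mathcal V\times Z$. By (3.2.1), there is $\kappa>0$ with $\operatorname{sgn}(\zeta_i)F_i(V^{\mathrm r},z)\le-\kappa$ whenever $|\zeta_i|\ge1$. Fix $A$ with $A\kappa\ge2(d+1)C+1$.

Apply Proposition 5.1.2 to the noise $\sigma\xi$, with $H=1$, $\psi(b)=\operatorname{sat}(b/(\sigma B))$, margin $c\sigma$, and accuracy $\min\{\sigma^2,\eta/2\}$. The constants $\tau$ and $c\le1$ are fixed below. From now on, $o(1)$ refers to $\sigma\to0$ with these constants fixed.

Both members of $G_i$ earn $V_i+O(\sigma)$. When their payoffs are equal, the way they share the mass of the group has no effect on $\ell$. By (R1), the mean value theorem and the uniform continuity of $\partial_w\ell$, we obtain
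$$\dot z_i=F_i(V,z)+o(1),\qquad\frac1\sigma\frac d{dt}\log\frac{X_{\alpha_i}}{X_{\beta_i}}=s_i(V,z)\,(\xi_{\alpha_i}-\xi_{\beta_i}-c)+o(1).\tag{6.5.2}$$

*Step 3: the state is slow.* We have $F(0,z)=0$. So when $|\zeta_i|\ge1$, the choice of $A$ gives
$$\operatorname{sgn}(\zeta_i)\int F_i\,d\mu\le-(1-\chi)\kappa-\chi\tau\le-\min\{\kappa,\tau\}.$$
The product $(|\zeta_i|-1)_+\operatorname{sgn}(\zeta_i)\dot z_i$ is the derivative of a bounded function. Hence (R2) and (6.5.2) give $\mathsf M[1-\chi]=o(1)$. We may thus replace $\mu$ by $\mu'$ in time averages, at cost $o(1)$.

Applying (R2) to $|F|$ now gives $\mathsf M[|\dot z|]\le C'\tau+o(1)$, with $C'$ independent of $\tau$. Moreover, $|\dot\lambda_i|=O(\sigma)$ by (6.5.2).

*Step 4: the twins.* The $\mu'$-mean of $s_i(V,z)(\xi_{\alpha_i}-\xi_{\beta_i})$ equals $c_0(\xi_{\alpha_i}-\xi_{\beta_i})+\tau g_i(z,\lambda,\xi)$, where
$$g_i=\Big[A\,(s_i(V^{\mathrm r},z)-c_0)+\sum\nolimits_j(1+\varsigma_jS_j)(s_i(U^j,z)-c_0)\Big](\xi_{\alpha_i}-\xi_{\beta_i}).$$
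The term $c_0(\xi_{\alpha_i}-\xi_{\beta_i})$ has long-run average zero. Since $S_j=(\lambda_j\xi_{\alpha_j}-(1-\lambda_j)\xi_{\beta_j})/B$, the function $g_i$ depends on neither $\tau$ nor $\sigma$. For fixed $(z,\lambda)$, only the term containing $S_i$ has nonzero expectation. By (5.1.2),
$$\mathbb E\,g_i\ge\frac{c_3\operatorname{Var}\xi}{B}=:2c_4.$$

Let $c_*$ be given by Lemma 2.2.1 for the functions $g_i$ and the accuracy $c_4$. Fix $\tau$ small enough that $C'\tau\le c_*/2$. By Step 3, that lemma applies to the path $(z,\lambda)$ once $\sigma$ is small. Therefore, for every $i$,
$$\liminf_{t\to\infty}\frac1{\sigma t}\log\frac{X_{\alpha_i}}{X_{\beta_i}}\ge\tau c_4-Cc-o(1).$$

Take $c=\min\{1,\tau c_4/(2C)\}$. For all small $\sigma$, (5.1.4) then holds for every pair, so all $\beta_i$ die out exponentially fast. The core keeps mass at least $1-\eta/2$, which gives the bound on $\sum_iX_{\alpha_i}$. In the pairwise case, $\liminf X_{\alpha_0}\ge(1-\eta/2)^2\ge1-\eta$. ∎

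## 7 PERSPECTIVES

**Small games.** Our construction uses many probes and steep payoffs. We do not know how few strategies suffice for a given protocol, such as the Fermi rule, or whether two-player matrix games already force the classification of Theorem 4.1.2.

**Unbounded shocks.** Boundedness lets a bounded payoff field confine the population with certainty. For Gaussian shocks, this step would have to be replaced by a recurrence estimate, presumably under growth conditions on the protocol.

**Beyond monotone imitation.** Regularized learning also eliminates dominated strategies under noise (Bravo and Mertikopoulos, 2017), although it is generally not monotone. It is natural to ask whether robustness to a single noise forces a general game dynamics to act through cumulative payoffs.
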